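\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\begin{document}

\title{One matrix identity yields the one-to-one mapping between effective
connectivity and correlations in stable, non-degenerate networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A reduced network model is useful to the extent that it reproduces the activity
of the full one. Van Albada, Helias, and Diesmann found that, outside degenerate
cases, averaged pairwise correlations determine the population-level effective
connectivity, which restricts such reductions. Here we give a short proof of
this result. We work in their linearized theory of stable spiking and binary
networks with active populations and fixed delays and time constants. The
autocovariances need not be known. One identity compares two networks with equal
cross-covariances, and stability splits it into two halves that hold separately.
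Uniqueness follows when the effective connectivity is invertible, provided that
in the binary model the time constants are equal. It also follows when all
connections are present and the delays and time constants avoid the coincidences
named in the original work. The proof treats both models together and uses no
eigenvectors, Lyapunov equations, or contour integrals.
\end{abstract}

\section{Introduction}

Simulations of cortical circuits often use fewer synapses than the tissue they
describe, and compensate by changing the remaining parameters. How much freedom
this leaves depends on what the activity reveals about the network. In the
asynchronous state, linear response theory expresses the covariances through an
effective connectivity matrix \cite{Hawkes,Ginzburg,Echoes,Grytskyy}. Van Albada,
Helias, and Diesmann \cite{AHD} found that this relation can be inverted except
in degenerate cases, and deduced a bound on the reduction of in-degrees.

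Their argument has several branches. For population-specific transfer functions,
the inverse covariance matrix is expanded entry by entry, once for leaky
integrate-and-fire (LIF) networks and once for binary networks, and the frequency
dependences of the terms are compared. The step from the full covariance to the
cross-covariance proceeds by examining a candidate rescaling of the parameters.
Networks with a common transfer function are treated by two further arguments
based on eigenvectors, one without delays and one with delays.

When the autocovariances are given, the inversion is a case of the uniqueness of
spectral factorization \cite{Youla}. This principle has been applied to Hawkes
processes \cite{Bacry}, to noise-driven linear networks \cite{Hayden}, and
recently to spiking networks with self-connections absorbed into the sources
\cite{Wakhloo}. It does not settle the question of \cite{AHD}. The
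cross-covariance is a factorized spectrum \emph{minus an unknown diagonal
matrix}, and two different networks can indeed have the same cross-covariance. A
related difficulty arises for Hawkes processes contaminated by Poisson events,
studied in one and two dimensions in \cite{Bonnet}.

We here keep the unknown diagonal in the calculation and compare two arbitrary
stable networks directly. The general ideas we use are borrowed. Separating an
equation according to the half-planes of its poles is the Wiener--Hopf method
\cite{Bacry}. Treating delays as independent variables is standard in control
theory \cite{Kamen}, and divisibility of exponential polynomials goes back to
Ritt \cite{Ritt,Everest}. The signature of direct connections at one delay, or at
high frequency, appears in \cite{Echoes,Wakhloo}. Our contribution is the
comparison identity and the derivation of all cases from it.

In \textbf{``One population''} we introduce the model and illustrate the role of
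stability. In \textbf{``Any number of populations''} we state and prove the
theorem, with one elementary lemma deferred to the Methods and one boundary case
to the Supporting information. \textbf{``Consequence for in-degree scaling''}
recovers the bound of \cite{AHD}, and \textbf{``Degenerate networks''} shows that
exceptions occur.

\section{Results}

\subsection{Cross-covariances fix the effective connectivity: one population}

A network of $n$ populations has time constants $\tau_\alpha>0$, delays
$d_{\alpha\beta}\ge0$, a real effective connectivity matrix $W$, and a diagonal
matrix $A$ of autocovariance amplitudes. All populations are active, so that
$A_\alpha>0$. We put $s=i\omega$, continue to complex $s$, and write
$X^*(s)=X(-s)^T$. With
\[
V_{\alpha\beta}=W_{\alpha\beta}e^{-sd_{\alpha\beta}},\qquad
L=\operatorname{diag}(1+s\tau_\alpha),
\]
the cross-covariances of both models are described by
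\begin{equation}\label{eq:C}
C=GAG^*-A,\qquad G=(1-M)^{-1},\qquad
M=\begin{cases}L^{-1}V&\text{for LIF,}\\ VL^{-1}&\text{for binary.}\end{cases}
\end{equation}
For binary networks, $C$ includes known factors $L$ and $L^*$ (see Methods). Thus
$M_{\alpha\beta}=V_{\alpha\beta}/(1+s\tau_{\alpha\beta})$, where
$\tau_{\alpha\beta}$ means $\tau_\alpha$ for LIF and $\tau_\beta$ for binary
networks. As in \cite{AHD}, networks are assumed \emph{stable}:
$\det(L-V)\ne0$ for $\operatorname{Re}s\ge0$.

For one population without delay,
\[
C=\frac{AW(2-W)}{(1-W+s\tau)(1-W-s\tau)}.
\]
The couplings $W$ and $2-W$ give the same function. Stability removes the
ambiguity by assigning the pole in the left half-plane to $G$ and the other pole
to $G^*$. For $W\ne0$, the left pole therefore gives $W$, and the amplitude then
gives $A$. The general proof makes the same separation without locating the poles.

\subsection{Cross-covariances fix the effective connectivity: any number of
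populations}

The exceptions named in \cite{AHD} involve two kinds of coincidence. We speak of
a \emph{symmetry} if there are populations $\alpha$ and $\beta,\gamma\ne\alpha$,
possibly with $\beta=\gamma$, such that
\begin{equation}\label{eq:sym}
\tau_\alpha=\tau_\gamma\quad\text{and}\quad
d_{\alpha\alpha}-d_{\alpha\beta}=d_{\gamma\alpha}-d_{\gamma\beta}.
\end{equation}
Populations $\alpha\ne\gamma$ form an \emph{instantaneous pair} if
$d_{\alpha\gamma}=d_{\gamma\alpha}=0$.

\medskip\noindent\textbf{Theorem.}
{\itshape Let $(W,A)$ and $(W',A')$ be stable networks, both LIF or both binary,
with the same delays and time constants and with $C'=C$ at all frequencies. Then
$(W',A')=(W,A)$ under any one of the following conditions.
\begin{enumerate}
\item[(a)] $A'=A$.
\item[(b)] $W$ is invertible and, in the binary model, all time constants are
equal.
\item[(c)] $W$ has no zero entry, there is no symmetry, and, in the binary model,
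there is no instantaneous pair.
\end{enumerate}}

Case (c) is the result of \cite{AHD} for population-specific transfer functions.
Instantaneous pairs are the exception noted in its treatment of binary networks.
Case (b) contains its result for a common transfer function, and needs neither
diagonalizability nor distinct eigenvalues. Case (a) applies when the full
covariance $GAG^*$ is given, since this tends to $A$ at high frequency. If only
the shape is preserved, so that $C'=kC$ with $k>0$, then applying (b) or (c) to
$(W,kA)$ still gives $W'=W$.

Distinct exponentials $e^{\lambda s}$ are linearly independent over the rational
functions. We may therefore \emph{treat the exponentials as constants} when
taking degrees, residues, and expansions in $1/s$, and we do so throughout. Call
a function \emph{stable} if it is a ratio $p/q$ of exponential polynomials with
$\deg p<\deg q$ and $q(s)\ne0$ for $\operatorname{Re}s\ge0$. A matrix is stable
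if its entries are. The matrices $M$ and $G-1$ are stable, and the Methods prove
the following lemma:
\begin{equation}\label{eq:lemma}
\text{if $X$ and $X^*$ are both stable, then $X=0$.}
\end{equation}

\paragraph{The identity.}
Set $\Delta=M'-M$, $E=A'-A$, and $Y=M'A'-MA$. Since $(1-M')G=1-\Delta G$ and
$(1-M)G'=1+\Delta G'$,
\begin{align}
(1-M')(C'-C)(1-M)^*
&=A'(1+\Delta G')^*-(1-\Delta G)A-(1-M')E(1-M)^*\nonumber\\
&=F+F'^*-M'EM^*,\label{eq:id}
\end{align}
where, using $G=1+MG$, the stable matrices $F$ and $F'$ are
\begin{equation}\label{eq:F}
F=\Delta GA+M'E=Y+\Delta MGA,\qquad
F'=\Delta G'A'+ME=Y+\Delta M'G'A'.
\end{equation}
Hence $C'=C$ means $F+F'^*=M'EM^*$. The partial fractions
\[
\frac1{(1+sa)(1-sb)}=\frac1{a+b}\Big(\frac a{1+sa}+\frac b{1-sb}\Big)
\]
write $M'EM^*$ as $Z+Z'^*$ with $Z,Z'$ stable. Then $F-Z=(Z'-F')^*$, so $F=Z$ by
\eqref{eq:lemma}. Explicitly,
\begin{equation}\label{eq:split}
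F_{\gamma\alpha}=\sum_\beta\frac{\tau_{\gamma\beta}}{1+s\tau_{\gamma\beta}}\,
t_{\gamma\alpha\beta},\qquad
t_{\gamma\alpha\beta}=
\frac{W'_{\gamma\beta}E_\beta W_{\alpha\beta}}
{\tau_{\gamma\beta}+\tau_{\alpha\beta}}\,
e^{s(d_{\alpha\beta}-d_{\gamma\beta})}.
\end{equation}
The three cases are read off from this equation.

\paragraph{Case (a).}
If $E=0$, then $\Delta GA=F=0$, so $\Delta=0$.

Conversely, if $\Delta=0$, then $GEG^*=E$, that is, $(G-1)E=-EM^*$. By
\eqref{eq:lemma}, $ME=0$, so $E=0$ when $W$ has no zero column. In cases (b) and
(c) it thus suffices to prove either $\Delta=0$ or $E=0$.

\paragraph{Case (b).}
Whenever $\tau_{\alpha\beta}=\tau_\alpha$, the matrices $LF$ and $LY$ contain $s$
only through exponentials. Their difference $L\Delta MGA$ is $O(1/s)$, so it
vanishes:
\begin{equation}\label{eq:null}
\Delta M=0.
\end{equation}
This holds for all LIF networks, and for binary networks with equal time
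constants. At $s=0$ it reads $(W'-W)W=0$, which proves (b).

\paragraph{Case (c).}
By (b) we may take $n\ge2$. Put $y=W'A'-WA$, so that
$Y_{\gamma\alpha}=y_{\gamma\alpha}e^{-sd_{\gamma\alpha}}/(1+s\tau_{\gamma\alpha})$.
Equations \eqref{eq:id} and \eqref{eq:F} give $Y+Y^*=O(s^{-2})$. The coefficient
of $1/s$ yields
$y_{\gamma\alpha}e^{-sd_{\gamma\alpha}}/\tau_{\gamma\alpha}
=y_{\alpha\gamma}e^{sd_{\alpha\gamma}}/\tau_{\alpha\gamma}$, and hence
\begin{equation}\label{eq:y}
y_{\gamma\alpha}=0\quad\text{unless}\quad d_{\gamma\alpha}=d_{\alpha\gamma}=0.
\end{equation}
Since $F=Y+O(s^{-2})$, the coefficient of $1/s$ in \eqref{eq:split} now gives
\begin{equation}\label{eq:t}
\sum_\beta t_{\gamma\alpha\beta}=y_{\gamma\alpha}/\tau_{\gamma\alpha}.
\end{equation}

Suppose $E_\alpha\ne0$, and let $\gamma\ne\alpha$ not form an instantaneous pair
with $\alpha$. Then $y_{\gamma\alpha}=0$, so $W'_{\gamma\alpha}\ne0$ and
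$t_{\gamma\alpha\alpha}\ne0$. To cancel this term in \eqref{eq:t}, some
$\beta\ne\alpha$ must have $E_\beta\ne0$ and satisfy the delay condition in
\eqref{eq:sym}. As there is no symmetry, $\tau_\gamma\ne\tau_\alpha$.

Assume now that there is no instantaneous pair; LIF networks with such pairs are
finished in the Supporting information. The preceding paragraph applies to every
$\gamma\ne\alpha$, so \emph{$\alpha$ is the only population with time constant
$\tau_\alpha$}. One residue at $s=-1/\tau_\alpha$ gives a contradiction in each
model.

For LIF networks, \eqref{eq:null} says $(V'-V)L^{-1}V=0$. The residue is
proportional to column $\alpha$ of $V'-V$ times the nonzero row $\alpha$ of $V$.
Thus $W'_{\gamma\alpha}=W_{\gamma\alpha}$ and
$y_{\gamma\alpha}=W_{\gamma\alpha}E_\alpha\ne0$, contradicting \eqref{eq:y}.

For binary networks, \eqref{eq:split} says $F=\frac12M'EV^*$. Solving
\eqref{eq:F} for $\Delta$ and multiplying on the right by $-2L$ gives
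\[
2(V-V')=V'L^{-1}E\,(2-V^*)A^{-1}(L-V).
\]
The left side has no pole, column $\alpha$ of $V'$ is nonzero, and
$L^*_{\alpha\alpha}=2$ at $s=-1/\tau_\alpha$. Hence row $\alpha$ of
$Q=(L-V)^*A^{-1}(L-V)$ is divisible by $1+s\tau_\alpha$. The same reasoning
applies to the population $\beta\ne\alpha$ with $E_\beta\ne0$ found above. Since
$Q=Q^*$, the entry $Q_{\alpha\beta}$ is divisible by both $1+s\tau_\alpha$ and
$1-s\tau_\beta$. But it has degree exactly one, with leading coefficient
\[
\tau_\alpha W_{\alpha\beta}e^{-sd_{\alpha\beta}}/A_\alpha
-\tau_\beta W_{\beta\alpha}e^{sd_{\beta\alpha}}/A_\beta\ne0.
\]
This is again a contradiction. In both models, therefore, $E=0$.
\hfill$\square$

\subsection{Consequence for in-degree scaling}

For completeness we recover the bound of \cite{AHD}, in the approximations made
there. The effective connectivity is
$W_{\alpha\beta}=S_\alpha J_{\alpha\beta}K_{\alpha\beta}$, with susceptibility
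$S$, synaptic weights $J$, and in-degrees $K$. The part of the input variance
$\sigma_\alpha^2$ generated inside the network is
$\sigma_{\alpha,\mathrm{int}}^2=\sum_\beta J_{\alpha\beta}^2K_{\alpha\beta}\phi_\beta$,
where $\phi_\beta$ depends only on the mean activity. Therefore
\[
\frac{\sigma_{\alpha,\mathrm{int}}^2}{\sigma_\alpha^2}
=\frac1{(S_\alpha\sigma_\alpha)^2}
\sum_\beta\frac{W_{\alpha\beta}^2\phi_\beta}{K_{\alpha\beta}}.
\]
Let a scaling $K'=\kappa K$ preserve mean activities and cross-covariances, under
the hypotheses of the theorem. Then $W$ and $\phi$ are unchanged. So is
$S_\alpha\sigma_\alpha$: for LIF networks the working point is held fixed, and
for binary neurons with a hard threshold this product is a function of the mean
activity. The internal fraction of the variance is thus multiplied by
$1/\kappa$. It cannot exceed one, so
$\kappa\ge\sigma_{\alpha,\mathrm{int}}^2/\sigma_\alpha^2$ for every $\alpha$.

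\subsection{Degenerate networks}

The identity also describes all exceptions among stable LIF networks with given
delays and time constants. Applying \eqref{eq:null} to both orderings of the
networks and substituting in \eqref{eq:id} shows that
\begin{equation}\label{eq:iff}
C'=C\quad\Longleftrightarrow\quad
\Delta M=\Delta M'=0\ \text{ and }\ Y+Y^*=M'EM^*.
\end{equation}
For example, with equal time constants and no delays, these conditions hold for
\[
W=\begin{pmatrix}1&-2\\1&-2\end{pmatrix},\quad A=\operatorname{diag}(12,3),\qquad
W'=\begin{pmatrix}2&-3\\2&-3\end{pmatrix},\quad A'=\operatorname{diag}(3,4).
\]
This is a symmetric two-population network of the kind rescaled in \cite{AHD}.

The additional conditions on binary networks in (b) and (c) cannot be dropped.
With $(\tau_1,\tau_2)=(1,2)$ and no delays, take
\[
W=\begin{pmatrix}1&-1\\1&-2\end{pmatrix},\quad A=\operatorname{diag}(1,1),\qquad
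W'=\begin{pmatrix}1/2&0\\1/2&-1\end{pmatrix},\quad A'=\operatorname{diag}(3,1).
\]
Both binary networks have $\det(L-V)=(1+s)(1+2s)$, and both give
$C_{11}=9/(1-4s^2)$, $C_{12}=3(1+s)/[(1-s)(1+2s)]$, and $C_{22}=0$.

\section{Discussion}

We have derived the correspondence of \cite{AHD} from a single comparison of two
stable networks. The main points are:
\begin{enumerate}
\item[i)] Equation \eqref{eq:split} replaces the separate entrywise expansions
and eigenvector arguments. It holds for both models and for all nonnegative
delays.
\item[ii)] The autocovariances may change arbitrarily, and the non-degeneracy
conditions are needed for only one of the two networks.
\item[iii)] For LIF networks, equal cross-covariances always force $W'W=W^2$.
Invertibility of $W$ therefore suffices, whatever the delays and time constants.
\end{enumerate}
Case (a) on its own is classical, and is known for much more general kernels
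\cite{Youla,Bacry}. The exponential form of the kernels matters in (b) and (c),
where it keeps the term containing the unknown diagonal explicit. Like the
original result, the theorem concerns the linearized theory with independent
external inputs. It makes no statement about the accuracy of that theory or about
inference from noisy data.

\section{Methods}

\subsection{A common form for the two models}

For LIF networks, \eqref{eq:C} is the covariance formula of \cite{Grytskyy,AHD},
with $A_\alpha=r_\alpha/N_\alpha$ for firing rate $r_\alpha$ and population size
$N_\alpha$. For binary networks with single-neuron variances $a_\alpha$, put
$A_\alpha=2\tau_\alpha a_\alpha/N_\alpha$. Their cross-covariance in the same
theory is
\[
C_{\mathrm b}=(L-V)^{-1}A\,[(L-V)^{-1}]^*-L^{-1}A\,(L^{-1})^*.
\]
Since $L(L-V)^{-1}=(1-VL^{-1})^{-1}$, the matrix $C=LC_{\mathrm b}L^*$ has the
form \eqref{eq:C}. For fixed time constants, preserving $C_{\mathrm b}$ is
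equivalent to preserving $C$.

\subsection{Stable functions}

Choose a basis $\delta_1,\dots,\delta_m$ of the additive group generated by the
delays. By an exponential polynomial we mean an element of
\[
R=\mathbb C[s,e^{\pm s\delta_1},\dots,e^{\pm s\delta_m}].
\]
Linear independence of exponentials makes $R$ a polynomial ring in $s$ over a
Laurent polynomial ring. In particular, it has unique factorization, and the
degree in $s$ is additive. We set $\deg0=-\infty$. Identities between ratios of
elements of $R$ that hold on the imaginary axis hold in its field of fractions,
by analytic continuation.

Stable functions are closed under sums, products, and multiplication by numbers
and exponentials. The matrix $G-1$ equals $(L-V)^{-1}V$ for LIF networks and
$V(L-V)^{-1}$ for binary networks. It is stable by Cramer's rule, because
$\det(L-V)$ has degree $n$ and its cofactors have smaller degree.

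To prove \eqref{eq:lemma}, let $f(s)$ and $f(-s)$ be stable, and write $f=p/q$ in
lowest terms in $R$. Then $\deg p<\deg q$, and $q$ divides every denominator of
$f$. One such denominator has no zeros in $\operatorname{Re}s\ge0$, and another
has none in $\operatorname{Re}s\le0$. Hence $q$ has no zeros at all. By
Hadamard's theorem, an entire function of order at most one without zeros has the
form $e^{a+bs}$. Thus $\deg q=0$, and $p=0$. \hfill$\square$

\section{Supporting information}

\subsection{LIF networks with instantaneous pairs}

We here complete case (c) for LIF networks in which two populations interact
without delay in both directions. Multiplying the last equation of \eqref{eq:iff}
on the left by $\Delta$ gives $\Delta Y^*=0$. Since $Y=\Delta A'+ME$, this says
$\Delta A'\Delta^*=-\Delta EM^*$. On the imaginary axis $\Delta^*$ is the
Hermitian conjugate of $\Delta$, so $\Delta E=0$ implies $\Delta=0$. It remains
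to exclude $\Delta_{\mu\alpha}E_\alpha\ne0$. Suppose this holds for some
$\mu,\alpha$.

Consider any $\gamma\ne\alpha$ with $\tau_\gamma=\tau_\alpha$. The paragraph after
\eqref{eq:t} shows that $d_{\alpha\gamma}=d_{\gamma\alpha}=0$. Also
$d_{\alpha\alpha}=0$. Otherwise \eqref{eq:y} gives $W'_{\alpha\alpha}\ne0$, so
$t_{\alpha\gamma\alpha}$ is a nonzero multiple of $e^{-sd_{\alpha\alpha}}$, which
without a symmetry nothing in \eqref{eq:t} can cancel. Absence of symmetry now
means
\begin{equation}\label{eq:last}
d_{\alpha\beta}\ne d_{\gamma\beta}\quad\text{for all }\beta\ne\alpha.
\end{equation}
In particular $d_{\gamma\gamma}\ne0$, so the same argument with $\alpha$ and
$\gamma$ exchanged forces $E_\gamma=0$. By \eqref{eq:y},
$\Delta_{\mu\gamma}\ne0$ then implies $d_{\mu\gamma}=0$.

Finally, take the residue at $s=-1/\tau_\alpha$ of entry $(\mu,\beta)$ of
$(V'-V)L^{-1}V=0$. The nonzero term through $\alpha$ must be canceled by a term
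through one of these populations $\gamma$ with $\Delta_{\mu\gamma}\ne0$. Hence,
for each $\beta$, some such $\gamma$ satisfies
$d_{\mu\alpha}+d_{\alpha\beta}=d_{\gamma\beta}$. The choice $\beta=\alpha$ gives
$d_{\mu\alpha}=0$, and any $\beta\ne\alpha$ then contradicts \eqref{eq:last}.
Thus $\Delta=0$. \hfill$\square$

\end{document}
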